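# A Short Convergence Proof for a Projection-Free Extragradient Algorithm over the Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational inequalities constrained to the fixed point set of a nonexpansive mapping arise in problems such as network power control. Dinh and Linh proposed a projection-free extragradient algorithm with adaptive step sizes for this problem in $\mathbb R^m$. They proved its convergence for a pseudomonotone Lipschitz operator, assuming that solutions exist and that each solution satisfies a sign condition along the iterates. We give a short, self-contained proof of their theorem. A single descent estimate shows that the values of the operator tend to zero, so no passage to the limit in the variational inequality is needed. The proof does not use pseudomonotonicity, and it shows that, under the remaining hypotheses, the limit is a zero of the operator. We also give a brief proof of the theorem on their second algorithm.

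Keywords: Variational inequality, nonexpansive mapping, extragradient algorithm, Fejér monotonicity.

## 1. Introduction

Consider mappings $A,T:\mathbb R^m\to\mathbb R^m$, where $T$ is nonexpansive, and write $\mathrm{Fix}(T)=\{x:Tx=x\}$. The variational inequality for $A$ over this set is the following problem:

$$\text{Find } x^*\in \mathrm{Fix}(T)\ \text{ with }\ \langle Ax^*,t-x^*\rangle\ge 0\quad\forall t\in \mathrm{Fix}(T). \tag{1}$$

Its solution set is denoted by $Sol(A,\mathrm{Fix}(T))$. Power control in CDMA networks is one source of such problems [1, 2].

When the projection $P_C$ onto the feasible set $C$ is available, one can use Korpelevich's extragradient algorithm [3]:

$$\begin{cases} y^{k+1}=P_C(x^k-\lambda Ax^k),\\ x^{k+1}=P_C(x^k-\lambda Ay^{k+1}).\end{cases}$$

For $C=\mathrm{Fix}(T)$, however, the projection may be hard to compute. The choice of $\lambda$ also depends on a Lipschitz constant of $A$. The methods of [1, 2] avoid the first difficulty by evaluating $T$ instead, but they use diminishing step sizes.

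Dinh and Linh [4] combined an unconstrained extragradient step, an averaging step with $T$, and an adaptive step size (Algorithm 1 below). Their main result [4, Theorem 3.2] states that the iterates converge to a solution if $A$ is pseudomonotone and Lipschitz continuous, (1) is solvable, and, for some $k_0\ge0$, the auxiliary iterates $y^k$ satisfy

$$Sol(A,\mathrm{Fix}(T))\subset\Omega:=\{p\in \mathrm{Fix}(T):\langle Ay^k,p-y^k\rangle\le 0\ \ \forall k\ge k_0\}. \tag{2}$$

Conditions of this type go back to [1, 2]. The proof in [4], which is the only earlier proof of this theorem known to us, follows the pattern used for projected methods. It derives an estimate for an arbitrary test point $t\in\mathrm{Fix}(T)$, bounding a cross term by the Cauchy–Schwarz and Young inequalities. It then shows that four differences of iterates tend to zero, estimates $\|Tx^k-x^k\|$, and passes to the limit for each $t$.

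Our proof rests on the observation that these hypotheses force $Ax^k\to0$. A fixed point of $T$ at which $A$ vanishes solves (1) trivially, so the test points and the limit argument for them can be discarded. What remains is one chain of inequalities, in which the cross-term estimate is replaced by an exact identity, and one convergent subsequence.

The tools are classical. The identity (4) below and its use with a relative error test come from the analysis of Solodov and Svaiter [5]. The resulting extragradient estimate for monotone equations can be found, for example, in [6, Lemma D.6]. Midpoint averaging is due to Krasnosel'skii [7], and the closing argument is the usual one for Fejér monotone sequences [8]. That argument and the eventual constancy of the step size also appear in [4]. Nadezhkina and Takahashi [9] had earlier combined extragradient steps with a nonexpansive mapping. In the unconstrained case, the results just quoted from [5, 6, 9] assume that the operator is monotone and has a zero. Here no monotonicity is needed, and the existence of a zero is a conclusion.

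Section 2 fixes the notation and records two identities. Section 3 contains the proofs, and Section 4 gives two examples concerning the hypotheses.

## 2. Preliminaries

A mapping $A:\mathbb R^m\to\mathbb R^m$ is called

1. *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$, for all $x,y$;
2. *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y$;
3. *nonexpansive* if it is $1$-Lipschitz continuous.

For all $p,w,x,y,z\in\mathbb R^m$, we have

$$\Big\|\frac{z+w}{2}-p\Big\|^2+\frac14\|z-w\|^2=\frac12\|z-p\|^2+\frac12\|w-p\|^2, \tag{3}$$

$$\|z-p\|^2-\|x-p\|^2=\|z-y\|^2-\|x-y\|^2+2\langle x-z,p-y\rangle. \tag{4}$$

Identity (3) is the parallelogram law. To obtain (4), expand $\|(z-y)-(p-y)\|^2$ and $\|(x-y)-(p-y)\|^2$ and subtract.

## 3. Main Results

We keep the labels of [4] for the hypotheses and the results.

**Assumption 3.1.**

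(A1) $A$ is pseudomonotone on $\mathbb R^m$;

(A2) $A$ is $L$-Lipschitz continuous on $\mathbb R^m$ for some $L$, which need not be known;

(A3) $T$ is nonexpansive;

(A4) Problem (1) has a solution.

### 3.1. First algorithm

**Algorithm 1** (Dinh and Linh [4]).

**Step 0.** Fix $x^{-1},x^0,y^0\in\mathbb R^m$, $\rho,\delta\in(0,1)$ and $\lambda_{-1}>0$. Start with $k=0$.

**Step 1.** Test whether

$$\lambda_{k-1}\|Ax^{k-1}-Ay^k\|\le\rho\|x^{k-1}-y^k\|.$$

Put $\lambda_k=\lambda_{k-1}$ if the test succeeds and $\lambda_k=\delta\lambda_{k-1}$ if it fails. Then let

$$y^{k+1}=x^k-\lambda_kAx^k,\qquad z^{k+1}=x^k-\lambda_kAy^{k+1},\qquad x^{k+1}=\tfrac12\big(z^{k+1}+Tz^{k+1}\big). \tag{5}$$

**Step 2.** Increase $k$ by one and repeat Step 1.

The next statement is [4, Theorem 3.2], with hypothesis (A1) removed and the conclusion $Ax^*=0$ added.

**Theorem 3.2.** *Assume* (A2)–(A4), *and assume that* (2) *holds for some $k_0\ge0$. Then the iterates $x^k$ of Algorithm 1 converge to a solution $x^*$ of* (1), *and $Ax^*=0$.*

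*Proof.* The test can fail only when $\lambda_{k-1}L>\rho$, and every failure multiplies the step size by $\delta<1$. So there are only finitely many failures. Choose $K\ge k_0$ such that the test succeeds at all iterations $k\ge K$, and let $\lambda>0$ be the common value of $\lambda_k$ for these $k$.

**Claim 1:** *For all $p\in\Omega$ and $k\ge K$,*

$$\|x^{k+1}-p\|^2+\tfrac14\|z^{k+1}-Tz^{k+1}\|^2\ \le\ \|z^{k+1}-p\|^2\ \le\ \|x^k-p\|^2-(1-\rho^2)\lambda^2\|Ax^k\|^2. \tag{6}$$

Write $x,y,z$ for $x^k,y^{k+1},z^{k+1}$. The left inequality follows from (3) with $w=Tz$, because $\|Tz-p\|\le\|z-p\|$. Since $z-y=\lambda(Ax-Ay)$, the test at iteration $k+1$ says that $\|z-y\|\le\rho\|x-y\|$. Also $\langle x-z,p-y\rangle=\lambda\langle Ay,p-y\rangle\le0$, because $p\in\Omega$. Inserting these two bounds and $x-y=\lambda Ax$ into (4) gives the right inequality.

**Claim 2:** *The sequence $\{x^k\}$ converges to a solution $x^*$ with $Ax^*=0$.*

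By (A4) and (2), there is a point $p\in\Omega$. By (6), the sequence $\{z^k\}$ is bounded, and summing (6) over $k\ge K$ gives

$$z^k-Tz^k\to0,\qquad Ax^k\to0.$$

Take a convergent subsequence $z^{k_j}\to x^*$. By continuity, $Tx^*=x^*$. Hence $x^{k_j}=\frac12(z^{k_j}+Tz^{k_j})\to x^*$, and so $Ax^*=0$. Thus $x^*$ solves (1), and $x^*\in\Omega$ by (2). Now (6) with $p=x^*$ shows that $\|x^k-x^*\|$ is nonincreasing for $k\ge K$. It tends to zero along a subsequence, so $x^k\to x^*$. $\square$

**Remark 3.3.** Theorem 3.2 shows that condition (2) is restrictive. Under (A2)–(A4), it cannot hold for any starting point or parameters of Algorithm 1 unless $A$ vanishes somewhere on $\mathrm{Fix}(T)$.

According to [4, Corollary 3.4], every cluster point of $\{x^k\}$ is a solution when (A1)–(A3) hold and $\Omega\neq\emptyset$. The proof above yields convergence of the whole sequence. It also identifies the condition $\Omega\ne\emptyset$ with one that does not involve the iterates.

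**Corollary 3.4.** *Assume* (A1)–(A3), *and fix a run of Algorithm 1 and a number $k_0\ge0$. Then $\Omega\ne\emptyset$ if and only if $A$ has a zero in $\mathrm{Fix}(T)$. In that case, $\{x^k\}$ converges to such a zero, which solves* (1).

*Proof.* If $Ap=0$, then (A1) gives $\langle Ay,y-p\rangle\ge0$ for every $y$. So $\Omega$ contains every zero of $A$ in $\mathrm{Fix}(T)$.

Conversely, let $\Omega\neq\emptyset$. The proof of Theorem 3.2 used (A4) and (2) only to ensure that $\Omega\ne\emptyset$ and that the zero $x^*\in\mathrm{Fix}(T)$ found there belongs to $\Omega$. Both facts hold here, so $x^k\to x^*$. $\square$

### 3.2. Second algorithm

The second method of [4] uses prescribed step sizes. Its analysis is independent of Section 3.1 and needs no extragradient estimate.

**Algorithm 2** (Dinh and Linh [4]). Fix $x^0\in\mathbb R^m$ and positive numbers $\lambda_k\to0$. Apply (5) for $k=0,1,2,\dots$

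The next statement is [4, Theorem 3.5], with (A1) and (A2) weakened to continuity. A related result for continuous operators is given in [2].

**Theorem 3.5.** *Let $A$ be continuous and $T$ nonexpansive. Assume that the iterates $x^k$ of Algorithm 2 are bounded and that $\|x^{k+1}-x^k\|=o(\lambda_k)$. Then every cluster point of $\{x^k\}$ solves* (1). *In particular,* (1) *is solvable.*

*Proof.* Let $x^{k_j}\to\bar x$. Since $A$ is continuous, $\lambda_k\to0$ and $x^{k+1}-x^k\to0$, the points $y^{k_j+1}$, $z^{k_j+1}$ and $x^{k_j+1}$ also tend to $\bar x$. The last equation of (5) then gives $T\bar x=\bar x$.

For $t\in\mathrm{Fix}(T)$, the same equation gives the standard inequality for the firmly nonexpansive mapping $\frac12(I+T)$ (see [8]):

$$\langle z^{k+1}-x^{k+1},t-x^{k+1}\rangle=\tfrac14\big(\|Tz^{k+1}-t\|^2-\|z^{k+1}-t\|^2\big)\le0.$$

Substituting $z^{k+1}=x^k-\lambda_kAy^{k+1}$ on the left, we obtain

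$$\langle Ay^{k+1},t-x^{k+1}\rangle\ge\Big\langle\frac{x^k-x^{k+1}}{\lambda_k},\,t-x^{k+1}\Big\rangle.$$

The right-hand side tends to zero. Taking $k=k_j\to\infty$ yields $\langle A\bar x,t-\bar x\rangle\ge0$. $\square$

## 4. Numerical Examples

Both examples can be checked by hand. We take $m=1$ and $T\equiv0$, so that $Sol(A,\mathrm{Fix}(T))=\{0\}$, and run Algorithm 1 with $\rho=\lambda_{-1}=\frac12$. The operators are $1$-Lipschitz, so the test never fails and $\lambda_k=\frac12$ for all $k$.

**Example 1.** Let $Ax=x-1$. Then (A1)–(A4) hold, and (5) becomes

$$x^{k+1}=\frac{3x^k+1}{8}.$$

From every starting point, $x^k\to\frac15$, which is not feasible. Hence condition (2) cannot be omitted from Theorem 3.2, even for a strongly monotone operator.

**Example 2.** Let $Ax=\sin x$ and $x^0\in[0,\pi]$. This operator is not pseudomonotone, since $\sin\pi=0$ while $(\frac{3\pi}2-\pi)\sin\frac{3\pi}{2}<0$. Because $0\le\sin s\le s$ on $[0,\pi]$, induction shows that $y^{k+1},z^{k+1},x^{k+1}\in[0,x^k]\subset[0,\pi]$. Therefore $\langle Ay^k,0-y^k\rangle\le0$ for $k\ge1$, and (2) holds with $k_0=1$. So Theorem 3.2 covers operators that (A1) excludes.

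## 5. Conclusion

The convergence theorem of Dinh and Linh for Algorithm 1 follows from two elementary identities and a subsequence argument. For a solvable problem with Lipschitz $A$ and nonexpansive $T$, condition (2) makes the iterates converge to a zero of $A$ in $\mathrm{Fix}(T)$, whether or not $A$ is pseudomonotone. If $A$ is also pseudomonotone, the existence of such a zero is enough for convergence.
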